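\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\rs}{\rho^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{THE EXACT CONVERGENCE EXPONENT OF MULTI-TIER FEDERATED LEARNING ON VERTICALLY AND HORIZONTALLY PARTITIONED DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a regularized linear model can be trained, in elapsed time, when the data matrix is split among clients by both features and samples and the links have unequal latencies.
For smooth convex losses and strongly convex regularizers, we identify the exact minimax convergence exponent $\rs$ for every network and every partition of the data into blocks.
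An asynchronous primal--dual algorithm attains every exponent below $\rs$.
No span or black-box algorithm exceeds $\rs$, whatever its number of local steps and the size of its messages.
For tree networks with any number of tiers, we give an explicit formula for $\rs$.
The formula shows that the way in which the silos' sample partitions overlap affects the best achievable speed.
On a fixed network with $N$ silos, changing only which client holds which samples can change the optimal exponent by a factor of order $\sqrt N$.
\end{abstract}

\noindent\textbf{Keywords:} vertical federated learning, multi-tier networks, asynchronous optimization, lower bounds

\section{Introduction}

Organizations that hold different features of the same individuals often keep their records at several sites.
Das and Patterson~\cite{das21} model this situation with a two-tier network.
Features are divided among silos, each silo divides the samples among its own clients, and hubs connect the clients and the silos.
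Their algorithm, TDCD, alternates local gradient steps with synchronized exchanges.
They bound its error in terms of the numbers of silos, clients and local steps (see also~\cite{das22}), and they leave asynchronous communication between hubs for future work.
Behind that study lies a basic question: how fast can this architecture train a model, if local computation and asynchrony are used as well as possible?

Earlier work answers parts of this question.
Algorithms with convergence guarantees are available for matrices divided into a grid of blocks~\cite{parikh,dscovr} and for vertical partitions~\cite{vafl,bez}.
Bounds that match up to constant factors are known for horizontal partitions with a common link latency~\cite{as15,scaman}, for a single fixed gradient delay~\cite{ass}, and for saddle problems shared by two agents~\cite{luo}.
For horizontal partitions with unequal delays, Even, Hendrikx and Massouli\'e~\cite{even} obtain a rate in terms of a delay-weighted Laplacian, while the lower bound they record depends on the diameter.
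Tyurin and Richt\'arik~\cite{tyurin} study the corresponding stochastic time complexity.
These results do not determine the optimal rate for data partitioned in both directions over unequal links.
In that setting, model blocks and per-sample predictions must be reconciled at the same time, among different and overlapping sets of clients.

We determine this rate exactly for strongly convex objectives when time is spent on latency.
Our contributions are:
(1) a formula for an exponent $\rs$, valid for any network and any block partition;
(2) an asynchronous algorithm whose error at time $T$ is $O(e^{-\rho T})$, for any prescribed $\rho<\rs$;
(3) a lower bound of $\Omega(e^{-\rs T})$, which also covers randomized algorithms with arbitrary messages;
(4) explicit expressions for tiered networks, which show the roles of slow clients, local steps and the alignment of the partitions.

Several of our tools are borrowed.
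Exchanging scaled signals that remain stable under delay is the idea of wave-variable methods~\cite{wei,hatanaka}.
Robust control has been used to analyze optimization algorithms~\cite{lessard}, and analytic interpolation to find optimal rates within families of synchronous ones~\cite{zhang}.
Our duality lemma adapts an argument of Sarason~\cite{sarason} in the manner of~\cite{davidson}, and our separation step follows the lossless S-procedure~\cite{megretski}.
The main new step converts the failure of \emph{every} parameter choice in our algorithm into a data set that is hard for all algorithms in the model.

\section{System Model and Problem Formulation}

\subsection{System Architecture and Training Data}

The network is a finite connected undirected graph of machines, with positive integer link latencies.
A message from machine $p$ reaches machine $p'$ after time $d(p,p')$, the shortest-path distance.
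Let $\Delta$ be the diameter.
Computation takes no time.
Some machines are \emph{clients}, which hold data. The others, such as hubs, hold none.

The data matrix $X\in\R^{M\times D}$ has one row $X^{(i)}$ per sample.
Its columns are partitioned into \emph{feature groups} and its rows into \emph{sample groups}.
Client $c$ holds the block $X_c$ determined by a nonempty set $F_c$ of feature groups and a nonempty set $S_c$ of sample groups.
The blocks partition $X$.
We write $V_c=F_c\cup S_c$, and $I_v=\{c:v\in V_c\}$ for the \emph{holders} of a group $v$.
The sets $V_c$ are fixed, while the sizes of the groups may vary with the instance.

In the two-tier model of~\cite{das21}, the feature groups are the $N$ silos, and each silo has $K$ clients.
Two samples belong to the same group if every silo assigns them to a common client.
We call the partitions \emph{aligned} if there are $K$ sample groups, and \emph{crossed} if all $K^N$ possible groups occur.

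\subsection{Loss Function}

Let $\theta_j$ be the model block for feature group $j$. We seek the minimizer $\theta^\star$ of
\[
\mathcal L(\theta)=\frac1M\sum_{i=1}^M f_i\big(X^{(i)}\theta\big)+\lambda\sum_j\omega_j(\theta_j),\qquad \lambda>0.
\]
The loss $f_i$ incorporates the label of sample $i$. A client knows the losses and regularizers of its groups.

\begin{assumption}\label{as:loss}
Each $f_i$ is convex with an $L$-Lipschitz derivative. Each $\omega_j$ is closed, proper and $1$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:block}
The blocks of $W=\sqrt{L/(\lambda M)}\,X$ satisfy $\|W_c\|\le\sigma_c$ in spectral norm, for known numbers $\sigma_c>0$.
\end{assumption}

No statistical similarity between clients is assumed.
Put $\kappa=1+\sum_c\sigma_c^2$.
Since the blocks are disjoint, the Cauchy--Schwarz inequality gives $1+\|W\|^2\le\kappa$.

We use the standard primal--dual form, with one variable $z_v$ per group.
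For a feature group $j$ and a sample group $g$, define
\[
h_j(z_j)=\lambda\,\omega_j\big(z_j/\sqrt\lambda\big),\qquad
h_g(z_g)=\frac1M\sum_{i\in g}f_i^*\big(\sqrt{LM}\,z_i\big),
\]
where $f_i^*$ is the convex conjugate. Every $h_v$ is $1$-strongly convex.
With superscripts $F$ and $S$ marking feature and sample parts, let
\[
J_c(z^F,z^S)=\big(W_c^\top z^S,\,-W_cz^F\big),\qquad J=\sum_cJ_c.
\]
The matrix $J_c$ acts on the groups in $V_c$, is skew-symmetric, and has norm at most $\sigma_c$.
The point with $z_j^\star=\sqrt\lambda\,\theta_j^\star$ and $z_i^\star=f_i'(X^{(i)}\theta^\star)/\sqrt{LM}$ is the unique solution of
\begin{equation}\label{eq:opt}
0\in\partial h_v(z_v)+(Jz)_v\qquad\text{for every group }v.
\end{equation}
We measure errors in $\theta$ relative to $R=\|z^\star\|/\sqrt\lambda$.

\section{Proposed Algorithm}

The holders of a group must repeatedly add up their contributions, although each sees only old values from the others.
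We first quantify the cost of doing so.

A \emph{filter} is a real matrix polynomial $H(\zeta)=\sum_{s\ge0}H_s\zeta^s$, indexed by machines, such that $(H_s)_{pp'}=0$ whenever $s<d(p,p')$.
Convolution with a filter uses only values that have had time to arrive.
For $\rho>0$, a real matrix $B$ and nonnegative weights $m=(m_p)$, define
\begin{equation}\label{eq:norm}
\|B\|_\rho=\inf\Big\{\max_{|\zeta|=e^\rho}\|H(\zeta)\|:\ H\text{ is a filter},\ H(1)=B\Big\},\qquad
\Cc_\rho(m)=\big\|\sqrt m\,\sqrt m^{\top}\big\|_\rho.
\end{equation}
The square root is taken entrywise.
The \emph{aggregation cost} $\Cc_\rho(m)$ is the value of a convex problem that does not involve the data.

Next, give each client an angle $\phi_c\in(0,\pi)$ and a scale $A_c>0$. Set
\begin{equation}\label{eq:mass}
m_{cv}=\begin{cases}\sigma_cA_c/\sin\phi_c,&v\in F_c,\\ \sigma_cA_c^{-1}/\sin\phi_c,&v\in S_c,\end{cases}
\qquad\qquad \nu_v=1+\sum_{c\in I_v}m_{cv}\cos\phi_c.
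\end{equation}
Let $m_v=(m_{cv})_{c\in I_v}$, extended by zero to the other machines. Define
\begin{equation}\label{eq:gamma}
\Gamma(\rho)=\inf_{\phi,A}\ \max_v\Big\{\Cc_\rho(m_v)-\sum_{c\in I_v}m_{cv}\cos\phi_c\Big\},
\qquad \rs=\sup\{\rho>0:\Gamma(\rho)<1\}.
\end{equation}
The inequality $\Gamma(\rho)<1$ holds exactly when there are parameters $\phi,A$ and filters $H^v$ with
\begin{equation}\label{eq:design}
H^v(1)=\sqrt{m_v}\sqrt{m_v}^{\top},\qquad \max_{|\zeta|=e^\rho}\|H^v(\zeta)\|\le\gamma\,\nu_v\quad\text{for all }v,
\end{equation}
for some $\gamma\in(0,1)$.
We call such a choice a \emph{design} for $\rho$. It is chosen before training, and it has $\nu_v>0$.

Given a design, client $c$ keeps a copy $z_c=(z_{cv})_{v\in V_c}$ of its variables and uses the maps
\[
u_{cv}[z_c]=m_{cv}\cos\phi_c\,z_{cv}-(J_cz_c)_v,\qquad
P_v(w)=\arg\min_z\Big\{h_v(z)+\tfrac{\nu_v-1}{2}\|z\|^2-\ip wz\Big\}.
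\]
Algorithm~\ref{alg} states the method, which we call Delay-Filtered Primal--Dual training (DFPD).

\begin{algorithm}[h]
\caption{Delay-Filtered Primal--Dual training (DFPD)}\label{alg}
\begin{algorithmic}[1]
\State Set $z_{cv}(t)=u_{cv}(t)=0$ for $t<0$
\For{$t=0,1,\ldots$, at each client $c$ \emph{in parallel}}
\State $e_{cv}\gets\sum_{c'\in I_v}\sum_{s\ge1}(H^v_s)_{cc'}\,u_{c'v}(t-s)/\sqrt{m_{cv}m_{c'v}}$ for each $v\in V_c$
\State $z_c\gets z_c(t-1)$
\For{$Q$ local steps}
\State $z_{cv}\gets P_v\big(e_{cv}+(H^v_0)_{cc}\,u_{cv}[z_c]/m_{cv}\big)$, simultaneously for all $v\in V_c$ \label{line:local}
\EndFor
\State $z_c(t)\gets z_c$; send $u_{cv}(t)=u_{cv}[z_c]$ to the holders of each $v\in V_c$
\EndFor
\end{algorithmic}
\end{algorithm}

At time $T$, any holder $c$ of feature group $j$ outputs $\hat\theta_j=z_{cj}(T)/\sqrt\lambda$.
A local step needs one product with $W_c$, one with $W_c^\top$, and the proximal maps $P_v$.
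Hubs only forward messages.
There are no synchronized rounds: step $t$ at client $c$ needs the messages of $c'$ only up to step $t-d(c,c')$.
Messages that arrive early are buffered, so the method also works when the latencies are upper bounds on the actual delays.

\section{Convergence Analysis}

We compare DFPD with two classes of algorithms. In both, every machine knows all losses and regularizers, and each block of $\hat\theta$ may be output by any machine at time $T$.

A \emph{span algorithm}, in the sense of~\cite{as15,scaman}, starts from zero and stores vectors that each belong to one group.
A machine may send stored vectors, form linear combinations within a group, and apply gradient or proximal maps of $h_v$ or $h_v^*$, including $P_v$.
A client may also multiply by any of its sub-blocks $W_{gj}$ or their transposes.
The number of operations is unlimited, and the coefficients may depend on the entire instance.

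A \emph{black-box algorithm} may perform arbitrary randomized computations and send arbitrary messages.
It is restricted only in its access to $X$.
Each client makes at most $q$ queries $u\mapsto W_{gj}u$ or $u\mapsto W_{gj}^\top u$ to its sub-blocks, and each answer may have an adversarial error of norm at most $\eta\|u\|$.
The budget $q<\infty$ and the precision $\eta>0$ are arbitrary but do not depend on the dimension.
This class contains TDCD with any minibatch size and any number of local steps.

We can now state our main result. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Fix a network, sets $V_c$ and bounds $\sigma_c$, and consider the instances that satisfy Assumptions~\ref{as:loss} and~\ref{as:block}. Then $\rs>0$, and the following statements hold.
\begin{enumerate}
\item[(a)] For every $\rho\in(0,\rs)$, there are a design, an integer $Q$ and a constant $C$, all independent of the instance and its dimensions, such that DFPD satisfies
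\[
\|\hat\theta-\theta^\star\|\le C\,e^{-\rho T}R\qquad\text{for every integer }T\ge0.
\]
\item[(b)] If $\rs<\infty$, then for every integer $T\ge0$ there is an instance with squared losses, quadratic regularizers and $R>0$ on which every span algorithm satisfies
\begin{equation}\label{eq:lower}
\|\hat\theta-\theta^\star\|\ge\frac{1}{2\sqrt\kappa}\,e^{-\rs(T+6\Delta)}R.
\end{equation}
\item[(c)] If $\rs<\infty$, then for every $T,q,\eta$ there are a distribution over such instances and an admissible way of answering queries under which every black-box algorithm satisfies~\eqref{eq:lower} with probability at least $9/10$.
\end{enumerate}
\end{theorem}

Thus the minimax time to reach error $\varepsilon R$ is
\[
\big(1/\rs+o(1)\big)\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0.
\]
The theorem also separates the network from the learning problem.
The network enters $\rs$ only through the aggregation cost $\Cc_\rho$, and the vertical and horizontal aggregations interact only through two scalars per client.
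The constant $C$ is explicit in the design (Lemma~\ref{lem:upper}) and may grow as $\rho$ approaches $\rs$.

\section{Results for Tiered Networks}

\subsection{Explicit Formulas}

Suppose that the network is a tree $\mathcal T$, of any depth. We regard each link as a segment whose length is its latency.
Assign to every group an \emph{anchor} $x_v\in\mathcal T$, possibly inside a link, and let $\pi$ be a probability vector on the set of all groups.
Define a mean distance $\delta_c^F\ge0$ from client $c$ to its feature anchors by
\[
\pi(F_c)\cosh(2\rho\delta_c^F)=\sum_{v\in F_c}\pi_v\cosh\big(2\rho\,d(c,x_v)\big),
\]
and define $\delta_c^S$ in the same way from $S_c$.

\begin{theorem}\label{thm:tree}
On a tree, $\Cc_\rho(m)=\min_{x\in\mathcal T}\sum_pm_p\cosh\big(2\rho\,d(p,x)\big)$, and
\begin{equation}\label{eq:tree}
\Gamma(\rho)=\min_{(x_v)}\ \max_\pi\ 2\sum_c\sigma_c\sqrt{\pi(F_c)\pi(S_c)}\,\sinh\big(\rho(\delta_c^F+\delta_c^S)\big),
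\end{equation}
where terms with $\pi(F_c)\pi(S_c)=0$ are zero.
\end{theorem}

Now take the two-tier model.
Let client $c$ be at latency $\ell_c$ from its hub $j$, and let hubs $j\ne j'$ be at latency $\ell_j+\ell_{j'}$, where these numbers are positive integers.
In a suitable time unit, this includes a complete hub graph with equal latencies.
Put $\tau_c=2\ell_c+\ell_j$.

\begin{corollary}\label{cor}
In this two-tier network,
\begin{equation}\label{eq:two}
\Gamma(\rho)\le\max_\pi\ 2\sum_c\sigma_c\sinh(\rho\tau_c)\sqrt{\pi(F_c)\pi(S_c)}.
\end{equation}
The right side is at most the Frobenius norm of the $K\times N$ matrix $[\sigma_c\sinh(\rho\tau_c)]$.
It equals that norm for crossed partitions, and it equals the spectral norm for aligned partitions.

Equality holds in~\eqref{eq:two} if some maximizer $\pi$ is \emph{balanced} in the following sense.
The numbers $w_c=\sigma_c\cosh(\rho\tau_c)\sqrt{\pi(F_c)\pi(S_c)}$ are positive, and no term exceeds half of the total in any of the sums $\sum_{c\in I_j}w_c$ (for a silo $j$) and $\sum_{c\in I_g}w_c/\pi(S_c)$ (for a sample group $g$).
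\end{corollary}

\subsection{Examples}

\textbf{Uniform networks.}
Let $N,K\ge2$, $\sigma_c=\sigma$ and $\tau_c=\tau$, and take any overlap pattern in which every client can hold $M/K$ samples.
Give each silo the weight $1/(2N)$ and each sample group half its fraction of the samples.
This $\pi$ attains the Frobenius bound and is balanced.
Hence $\Gamma(\rho)=\sigma\sqrt{NK}\sinh(\rho\tau)$, which gives
\[
e^{-2\tau\rs}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=1+NK\sigma^2.
\]
For ridge regression this is the rate of Chebyshev iteration, with one full gradient per $2\tau$ time units.
No number of local steps improves this worst-case exponent.

\textbf{Dominant clients.}
Take any set of clients no two of which share a group.
Placing their anchors at these clients removes their terms from~\eqref{eq:tree}.
Therefore $\rs$ stays bounded away from zero even if their $\sigma_c$, and hence $\kappa$, tend to infinity.
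Local computation absorbs the ill-conditioning that these clients contribute.

\textbf{Alignment of slow clients.}
Let $N=K\ge4$ be even, with aligned partitions and $\sigma_c=\sigma$.
Each silo has two slow clients with $\tau_c=N\tau$, and the others have $\tau_c=\tau$.
Write $a=\sinh(\rho N\tau)$ and $b=\sinh(\rho\tau)$.
We compare two assignments of the sample groups.
In both, the terms of every sum in Corollary~\ref{cor} come in equal pairs, so the maximizer is balanced.

\begin{center}
\begin{tabular}{lll}
\hline
Slow entries of the $K\times N$ matrix & $\Gamma(\rho)$ & Limit of $1/(\rs\sqrt\kappa)$ as $\sigma\to\infty$\\
\hline
Two full rows & $\sigma\sqrt{N(2a^2+(N-2)b^2)}$ & $\tau\sqrt{2N+1-2/N}$\\
Diagonal $2\times2$ blocks & $\sigma(2a+(N-2)b)$ & $\tau(3-2/N)$\\
\hline
\end{tabular}
\end{center}

The network and the block norm bounds are the same in the two cases, yet the limits differ by a factor of at least $\sqrt{2N}/3$.
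A method that paces every client at the speed of the slowest is subject to the uniform bound with latency $N\tau$, for which the limit is $N\tau$.

\section{Conclusion}

We have determined the optimal convergence exponent for training a strongly convex linear model on data partitioned in both directions, over any network with known latencies.
DFPD approaches this exponent without synchronized rounds, and on tiered networks the exponent has an explicit form.
Our model charges for latency alone, and the hard instances grow in dimension with the time horizon.
Exact rates under bandwidth limits or computation costs, and rates for non-convex local models, are not addressed here.

\begin{thebibliography}{99}\small
\bibitem{das21} A. Das and S. Patterson, ``Multi-tier federated learning for vertically partitioned data,'' \emph{ICASSP}, 2021. arXiv:2102.03620.
\bibitem{das22} A. Das, T. Castiglia, S. Wang, and S. Patterson, ``Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning,'' arXiv:2108.08930.
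\bibitem{parikh} N. Parikh and S. Boyd, ``Block splitting for distributed optimization,'' \emph{Math. Program. Comput.}, 2014.
\bibitem{dscovr} L. Xiao, A. W. Yu, Q. Lin, and W. Chen, ``DSCOVR: Randomized primal-dual block coordinate algorithms for asynchronous distributed optimization,'' \emph{JMLR}, 2019.
\bibitem{vafl} T. Chen, X. Jin, Y. Sun, and W. Yin, ``VAFL: a method of vertical asynchronous federated learning,'' arXiv:2007.06081.
\bibitem{bez} A. Beznosikov et al., ``Exploring new frontiers in vertical federated learning: the role of saddle point reformulation,'' arXiv:2602.15996.
\bibitem{as15} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
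\bibitem{ass} Y. Arjevani, O. Shamir, and N. Srebro, ``A tight convergence analysis for stochastic gradient descent with delayed updates,'' arXiv:1806.10188.
\bibitem{luo} R. Luo, A. Rodomanov, and S. U. Stich, ``Efficient gradient methods for distributed saddle problems,'' arXiv:2605.18604.
\bibitem{even} M. Even, H. Hendrikx, and L. Massouli\'e, ``Asynchronous speedup in decentralized optimization,'' arXiv:2106.03585.
\bibitem{tyurin} A. Tyurin and P. Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' arXiv:2405.16218.
\bibitem{wei} F. Wei and H. Yang, ``Transmission line inspires a new distributed algorithm to solve linear system of circuit,'' arXiv:0910.0663.
\bibitem{hatanaka} T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' arXiv:1609.04666.
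\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, 2016.
\bibitem{zhang} S. Zhang, W. Wu, Z. Li, J. Chen, and T. T. Georgiou, ``Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis,'' \emph{IEEE Trans. Autom. Control}, 2024.
\bibitem{sarason} D. Sarason, ``Generalized interpolation in $H^\infty$,'' \emph{Trans. Amer. Math. Soc.}, 1967.
\bibitem{davidson} K. R. Davidson and R. Hamilton, ``Nevanlinna--Pick interpolation and factorization of linear functionals,'' \emph{Integral Equations Operator Theory}, 2011.
\bibitem{megretski} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Systems Estim. Control}, 1993.
\bibitem{bhatia} R. Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.
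\bibitem{parrott} S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{J. Funct. Anal.}, 1978.
\bibitem{ws} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section{Proofs of the Theorems and Supporting Lemmas}\label{app}

\subsection{Notation and Basic Facts}\label{app:basic}

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $|m|=\sum_pm_p$.
By the maximum principle, $\|B\|_\rho$ is nondecreasing in $\rho$ and is at least $\|B\|$.
Since $\zeta^\Delta B$ is a filter,
\begin{equation}\label{eq:basic}
|m|\le\Cc_\rho(m)\le e^{\rho\Delta}|m|.
\end{equation}
Passing to a principal submatrix does not increase the norm of a filter.
Hence $\Cc_\rho(m)$ depends only on the distances between machines of positive weight.

With $A_c=1$, the expression in braces in~\eqref{eq:gamma} is at most $(e^{\rho\Delta}-1)|m_v|+\sum_c\sigma_c\tan(\phi_c/2)$.
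Choosing first the angles and then $\rho$ small shows that $\rs>0$.
Since $\Gamma$ is nondecreasing, every $\rho<\rs$ has a design.
A design for $\rho$ is, by continuity and with a larger $\gamma<1$, also a design for slightly larger $\rho$.
Therefore
\begin{equation}\label{eq:critical}
\Gamma(\rs)\ge1\qquad\text{if }\rs<\infty.
\end{equation}

We use two standard matrix facts.
\emph{Schur's bound}~\cite{bhatia}: entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm.
\emph{Parrott's theorem}~\cite{parrott}, in its smallest case: if the first row and first column of a real $2\times2$ matrix each have norm at most $\sigma$, the remaining entry can be chosen so that the matrix has norm at most $\sigma$.

\subsection{Convergence of DFPD}

\begin{lemma}\label{lem:upper}
Take a design~\eqref{eq:design}, and choose $Q$ so that $\gamma'=\gamma+2(1+e^\rho)\gamma^Q/(1-\gamma^Q)<1$. Then
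\[
\sum_{c,v}m_{cv}\|z_{cv}(T)-z_v^\star\|^2\le\frac{e^{-2\rho T}}{(1-\gamma'^2)(e^{2\rho}-1)}\sum_{c,v}m_{cv}\|z_v^\star\|^2.
\]
\end{lemma}

\begin{proof}
Put $o_{cv}=\sqrt{m_{cv}}\,z_{cv}$ and $r_{cv}=u_{cv}/\sqrt{m_{cv}}$.
For $j\in F_c$ and $g\in S_c$ we have $\sqrt{m_{cj}m_{cg}}=\sigma_c/\sin\phi_c$, so
\begin{equation}\label{eq:contract}
r_c=\big(\cos\phi_c\,I-\sin\phi_c\,J_c/\sigma_c\big)\,o_c.
\end{equation}
This matrix has norm at most one because $J_c$ is skew-symmetric and $\|J_c\|\le\sigma_c$.

The map $P_v$ is $1/\nu_v$-Lipschitz, since its objective is $\nu_v$-strongly convex.
Also $\|H_0^v\|\le\gamma\nu_v$ by the maximum principle.
Thus line~\ref{line:local} at time $t$, written for all clients in the variables $o$, is a $\gamma$-contraction $\Phi_t$, and $o(t)=\Phi_t^Q(o(t-1))$.
The residual $\epsilon(t)=o(t)-\Phi_t(o(t))$ satisfies
\[
\|\epsilon(t)\|\le\gamma^Q\|o(t-1)-\Phi_t(o(t-1))\|\le\gamma^Q\big(\|\epsilon(t)\|+2\|o(t)-o(t-1)\|\big).
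\]
Hence $\|\epsilon(t)\|\le\frac{2\gamma^Q}{1-\gamma^Q}\|o(t)-o(t-1)\|$.
With $*$ denoting convolution in time and $r_v=(r_{cv})_c$, the iterates obey
\begin{equation}\label{eq:rec}
o_{cv}(t)=\sqrt{m_{cv}}\,P_v\big((H^v*r_v)_c(t)/\sqrt{m_{cv}}\big)+\epsilon_{cv}(t),\qquad t\ge0.
\end{equation}

Let $o^\star,r^\star$ be the values obtained when every copy equals $z^\star$.
For these constant sequences, the condition on $H^v(1)$ makes the argument of $P_v$ equal to $(\nu_v-1)z_v^\star-(Jz^\star)_v$.
By~\eqref{eq:opt}, $P_v$ maps this to $z_v^\star$.
So $o^\star,r^\star$ satisfy~\eqref{eq:rec} with zero residual.

Write $\tilde o=o-o^\star$ and $\tilde r=r-r^\star$.
Let $\|x\|_{\mathrm{all}}^2=\sum_{t\le T}e^{2\rho t}\|x(t)\|^2$, and let $\|x\|_+^2$ be the same sum over $0\le t\le T$.
By causality and Parseval's identity, convolution with $H^v$ has norm at most $\gamma\nu_v$ for $\|\cdot\|_{\mathrm{all}}$.
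Equation~\eqref{eq:contract} also holds for $t<0$. Together with~\eqref{eq:rec}, it gives
\[
\|\tilde o\|_+\le\gamma\|\tilde r\|_{\mathrm{all}}+\|\epsilon\|_+\le\gamma'\|\tilde o\|_{\mathrm{all}}.
\]
Finally, $\|\tilde o\|_{\mathrm{all}}^2=\|\tilde o\|_+^2+\|o^\star\|^2/(e^{2\rho}-1)$. Rearrange and keep the term $t=T$.
\end{proof}

\subsection{Duality for the Aggregation Cost}

Fix a machine $p_0$.
A \emph{frame system} of size $n$ assigns to each machine $p$ a real $n\times n$ matrix Laurent polynomial $G_p(\zeta)$, unitary for $|\zeta|=1$.
We require that $G_{p_0}=I$ and that
\[
G_{pp'}:=G_p^{-1}G_{p'}\quad\text{contains only powers $\zeta^s$ with }|s|\le d(p,p').
\]
Direct sums of frame systems are frame systems.
A hat denotes evaluation at $\zeta=e^\rho$.
The maximum principle, applied to $w^{d(p,p')}G_{pp'}(1/w)$, gives
\begin{equation}\label{eq:Gbound}
\|\Gh_{pp'}\|\le e^{\rho d(p,p')},\qquad\text{and in particular}\quad\|\Gh_p^{\pm1}\|\le e^{\rho\Delta}.
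\end{equation}

A Laurent polynomial $G=\sum_kG^{(k)}\zeta^k$ acts on sequences by $(Gx)(s)=\sum_kG^{(k)}x(s-k)$.
It maps $e^{-\rho s}\xi$ to $e^{-\rho s}\Gh\xi$.
Each $G_{pp'}$ is an orthogonal operator on $\ell^2(\mathbb Z;\R^n)$ that moves entries by at most $d(p,p')$ positions.

\begin{lemma}\label{lem:dual}
For every real matrix $B$, we have $\|B\|_\rho=\sup\big\|[B_{pp'}\Gh_{pp'}]_{p,p'}\big\|$, where the supremum is over frame systems.
\end{lemma}

\begin{proof}
Put $w_0=e^{-\rho}$.
Take a filter with $H(1)=B$ and a frame system.
The block matrix $[H_{pp'}(e^\rho w)G_{pp'}(1/w)]$ is a polynomial in $w$.
For $|w|=1$ it is unitarily conjugate to $H(e^\rho w)\otimes I$, and at $w_0$ it equals $[B_{pp'}\Gh_{pp'}]$.
By the maximum principle, the supremum is at most $\|B\|_\rho$.

For the converse, assume $B\ne0$.
In the variable $w=e^{-\rho}\zeta$, the number $\|B\|_\rho$ is the distance from $(w/w_0)^\Delta B$ to the filters that vanish at $w_0$, in the supremum norm on the unit circle.
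By the Hahn--Banach theorem, some real functional of norm one vanishes on those filters and has value $\|B\|_\rho$ at $(w/w_0)^\Delta B$.
By the Riesz representation theorem, it has the form
\[
H\mapsto\operatorname{Re}\int\operatorname{tr}\big(H(w)\Theta(w)\big)\,d\mu(w),
\]
where $\mu$ is a probability measure and $\Theta(w)$ has trace norm one.
The polar decomposition gives $\Theta=xy^*$, with factors of Frobenius norm one.
Regard their rows $x_p,y_p$ as elements of the vector-valued space $L^2(\mu)$, with its real inner product.
Let $U$ be multiplication by $w$, an orthogonal operator. Then $\sum_p\|x_p\|^2=\sum_p\|y_p\|^2=1$ and
\begin{equation}\label{eq:value}
\|B\|_\rho=w_0^{-\Delta}\sum_{p,p'}B_{pp'}\ip{U^\Delta x_{p'}}{y_p}.
\end{equation}

Let $\mathcal H_p$ be the closed span of the vectors $U^sx_{p'}$ with $s\ge d(p,p')$.
The triangle inequality and the vanishing property of the functional give
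\[
x_p\in\mathcal H_p,\qquad U\mathcal H_p\subseteq\mathcal H_p,\qquad U^{d(p,p')}\mathcal H_{p'}\subseteq\mathcal H_p,\qquad y_p\perp(U-w_0)\mathcal H_p.
\]
The space $\mathcal W_p=\mathcal H_p\ominus U\mathcal H_p$ is finite-dimensional, because $U\mathcal H_p$ and the vectors $U^{d(p,p')}x_{p'}$ span $\mathcal H_p$.
Neither $\mathcal H_\infty=\bigcap_sU^s\mathcal H_p$ nor the closure of $\bigcup_sU^s\mathcal H_p$ depends on $p$.
Their orthogonal difference is therefore a single space $\mathcal H_0$, and
\[
\mathcal H_0=\bigoplus_{s\in\mathbb Z}U^{-s}\mathcal W_p,\qquad
\mathcal H_p=\mathcal H_\infty\oplus\bigoplus_{s\le0}U^{-s}\mathcal W_p\qquad\text{for every }p.
\]
Since $U-w_0$ is invertible on $\mathcal H_\infty$, we have $y_p\perp\mathcal H_\infty$.
In particular $\mathcal H_0\neq\{0\}$, as otherwise~\eqref{eq:value} would vanish.

An orthonormal basis of $\mathcal W_p$ identifies $\mathcal H_0$ with a space of sequences indexed by $s$. Call these the $p$-coordinates.
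Let $G_{pp'}$ convert $p'$-coordinates to $p$-coordinates.
It is orthogonal, commutes with shifts, and increases positions by at most $d(p,p')$.
The same holds for its transpose $G_{p'p}$, so it also decreases positions by at most $d(p,p')$.
Thus $G_{pp'}$ and $G_{p'p}$ are mutually inverse Laurent polynomials, all $\mathcal W_p$ have the same dimension, and $G_p=G_{p_0p}$ is a frame system.

Let $\tilde x_p,\tilde y_p$ be the $p$-coordinates of the projections of $x_p,y_p$ onto $\mathcal H_0$.
The relation $y_p\perp(U-w_0)\mathcal H_p$ gives $\tilde y_p(s)=e^{\rho s}\tilde y_p(0)$ for $s\le0$.
For a sequence whose support is bounded above, put $\operatorname{ev}(x)=\sum_se^{\rho s}x(s)$.
Then $\operatorname{ev}(Gx)=\Gh\operatorname{ev}(x)$, and applying $U$ multiplies $\operatorname{ev}$ by $w_0$.
Since $U^\Delta x_{p'}\in\mathcal H_p$, equation~\eqref{eq:value} becomes
\[
\|B\|_\rho=\sum_{p,p'}B_{pp'}\ip{\Gh_{pp'}\operatorname{ev}(\tilde x_{p'})}{\tilde y_p(0)}.
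\]
We have $\|\operatorname{ev}(\tilde x_p)\|^2\le\|x_p\|^2/(1-w_0^2)$ and $\|\tilde y_p(0)\|^2\le(1-w_0^2)\|y_p\|^2$.
So the last sum is at most $\|[B_{pp'}\Gh_{pp'}]\|$.
\end{proof}

\begin{lemma}\label{lem:sym}
If $a,a'$ are nonnegative vectors with the same support and $m_p=a_pa_p'$, then $\Cc_\rho(m)\le\|aa'^\top\|_\rho$.
\end{lemma}

\begin{proof}
Restrict to the support and put $t_p=a_p/a'_p$.
The matrix with entries $2\sqrt{t_pt_{p'}}/(t_p+t_{p'})$ is the Gram matrix of the unit vectors $\sqrt{2t_p}\,e^{-t_ps}$ in $L^2(0,\infty)$.
Given a filter with $H(1)=aa'^\top$, multiply $(H+H^\top)/2$ entrywise by this matrix.
The result is a filter, since $d$ is symmetric, and its value at $1$ is $\sqrt m\sqrt m^\top$.
By Schur's bound, its norm at each $\zeta$ is at most $\|H(\zeta)\|$.
\end{proof}

\subsection{From the Absence of a Design to a Hard Instance}

\begin{lemma}\label{lem:null}
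Suppose $\Gamma(\rho)\ge1$, and let $\delta>0$.
There are a frame system $(G_{pv})_p$ for each group $v$, matrices $Y_c$ with $\|Y_c\|\le\sigma_c$, and a unit vector $\xi=(\xi_v)$ such that
\[
\sum_v\Big\|\xi_v+\sum_{c\in I_v}\Gh_{cv}y_{cv}\Big\|^2\le\delta^2,
\qquad\text{where }x_{cv}=\Gh_{cv}^{-1}\xi_v,\quad y_c=\big(Y_c^\top x_c^S,\,-Y_cx_c^F\big).
\]
\end{lemma}

Here and below, $G_{pv}$ is the matrix assigned to machine $p$ in the frame system of group $v$.

\begin{proof}
A \emph{configuration} consists of a frame system for each group and vectors $\xi_v,y_{cv}$ with
\begin{equation}\label{eq:config}
\xi_v+\sum_{c\in I_v}\Gh_{cv}y_{cv}=0\qquad\text{for all }v.
\end{equation}
Put $x_{cv}=\Gh_{cv}^{-1}\xi_v$, and call $\sum_c(\|x_c\|^2+\|y_c\|^2)$ the \emph{energy} of the configuration.
For each client, record the three numbers
\[
D_c^1=\sigma_c^2\|x_c^F\|^2-\|y_c^S\|^2,\qquad D_c^2=\sigma_c^2\|x_c^S\|^2-\|y_c^F\|^2,\qquad D_c^3=\ip{x_c}{y_c}.
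\]
The records of configurations of energy one form a nonempty bounded set $\mathcal D$.
This set is convex, because records and energies are quadratic under scaling and additive under direct sums.

\emph{Step 1: the closure of $\mathcal D$ meets the cone $\{D_c^1\ge0,\ D_c^2\ge0,\ D_c^3=0\text{ for all }c\}$.}
Suppose it does not.
Strict separation gives $\alpha_c,\beta_c\ge0$, $\chi_c\in\R$ and $\epsilon>0$ such that every configuration satisfies
\begin{equation}\label{eq:sep}
\sum_c\big(\alpha_cD_c^1+\beta_cD_c^2+\chi_cD_c^3\big)\le-\epsilon\cdot\text{energy}.
\end{equation}
Since $\mathcal D$ is bounded, we may take $\alpha_c,\beta_c>0$ after decreasing $\epsilon$.
Define $\phi_c\in(0,\pi)$ by $\chi_c=2\sigma_c\sqrt{\alpha_c\beta_c}\cot\phi_c$, and set
\[
(a_{cv},a'_{cv})=\begin{cases}
\big(\sigma_c\sqrt{\alpha_c}/\sin\phi_c,\ 1/\sqrt{\beta_c}\big),&v\in F_c,\\
\big(\sigma_c\sqrt{\beta_c}/\sin\phi_c,\ 1/\sqrt{\alpha_c}\big),&v\in S_c,
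\end{cases}
\qquad r_{cv}=a_{cv}\cos\phi_c\,x_{cv}-y_{cv}/a'_{cv}.
\]
The products $m_{cv}=a_{cv}a'_{cv}$ have the form~\eqref{eq:mass}, with $A_c=\sqrt{\alpha_c/\beta_c}$.
Expanding the squares shows that the left side of~\eqref{eq:sep} equals $\sum_{c,v}(\|a_{cv}x_{cv}\|^2-\|r_{cv}\|^2)$.

Fix $v$, and consider configurations whose vectors vanish on all other groups.
Their energy is at least a fixed positive multiple of $\sum_c\|r_{cv}\|^2$.
So there is $\gamma\in(0,1)$, independent of the frame system, with
\begin{equation}\label{eq:gain}
\sum_c\|a_{cv}x_{cv}\|^2\le\gamma^2\sum_c\|r_{cv}\|^2.
\end{equation}
In the variables $(\xi_v,r_{cv})$, the constraint~\eqref{eq:config} reads $\nu_v\xi_v=\sum_ca'_{cv}\Gh_{cv}r_{cv}$.
If $\nu_v=0$, the choice $r=0$, $\xi_v\ne0$ contradicts~\eqref{eq:gain}.
Hence $\nu_v\ne0$, the vectors $r_{cv}$ can be chosen freely, and
\[
a_{cv}x_{cv}=\nu_v^{-1}\sum_{c'}a_{cv}a'_{c'v}\,\Gh_{cv}^{-1}\Gh_{c'v}\,r_{c'v}.
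\]
Now~\eqref{eq:gain} and Lemmas~\ref{lem:dual} and~\ref{lem:sym} give $\Cc_\rho(m_v)\le\gamma|\nu_v|$.
If $\nu_v<0$, then~\eqref{eq:mass} gives $|\nu_v|<|m_v|$, which contradicts~\eqref{eq:basic}.
Thus $\Cc_\rho(m_v)<\nu_v$ for every $v$.
This says $\Gamma(\rho)<1$, contrary to the hypothesis.

\emph{Step 2: construction of $Y_c$.}
Take configurations of energy one whose records converge to a point of the cone.
For each client, embed $\operatorname{span}(x_c^F,y_c^F)$ and $\operatorname{span}(x_c^S,y_c^S)$ isometrically in $\R^2$.
Along a subsequence, the embedded vectors converge. Their limits satisfy
\[
\|\bar y_c^S\|\le\sigma_c\|\bar x_c^F\|,\qquad\|\bar y_c^F\|\le\sigma_c\|\bar x_c^S\|,\qquad
\ip{\bar x_c^F}{\bar y_c^F}=-\ip{\bar x_c^S}{\bar y_c^S}.
\]
We seek a $2\times2$ matrix of norm at most $\sigma_c$ with $\bar Y_c\bar x_c^F=-\bar y_c^S$ and $\bar Y_c^\top\bar x_c^S=\bar y_c^F$.
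If $\bar x_c^F$ or $\bar x_c^S$ is zero, one condition holds automatically, and a matrix of rank at most one meets the other.
Otherwise, use orthonormal bases that begin with the directions of these two vectors.
The conditions prescribe the first column and the first row.
Each has norm at most $\sigma_c$, and they agree in the corner by the third relation.
Parrott's theorem supplies $\bar Y_c$.

Pull $\bar Y_c$ back through the embeddings and extend it by zero.
This gives matrices with $\|Y_c\|\le\sigma_c$ and $(Y_c^\top x_c^S,-Y_cx_c^F)-y_c\to0$.
The limits have energy one, so the first two relations force some $\bar x_c$ to be nonzero.
By~\eqref{eq:Gbound}, $\|\xi\|$ stays bounded away from zero and the matrices $\Gh_{cv}$ stay bounded.
Take a sufficiently late configuration and divide its vectors by $\|\xi\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a)} follows from Section~\ref{app:basic} and Lemma~\ref{lem:upper}.

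\medskip\noindent\emph{Part (b).}
Put $\rho=\rs$. By~\eqref{eq:critical}, Lemma~\ref{lem:null} applies with any $\delta>0$.

\emph{The instance.}
Give group $v$ the space $\ell^2(\mathbb Z;\R^{n_v})$, where $n_v$ is the size of its frame system.
For $g\in S_c$ and $j\in F_c$, define
\[
W^\infty_{gj}=G_{cg}\,(Y_c)_{gj}\,G_{cj}^{-1},
\]
where $Y_c$ acts separately at each position.
The block of client $c$ has norm $\|Y_c\|\le\sigma_c$, and $W^\infty$ moves entries by at most $2\Delta$ positions.
Let $J^\infty$ be the corresponding skew-symmetric operator, and put $\psi(s)=e^{-\rho(s+3\Delta)}\xi$.
Lemma~\ref{lem:null} states that
\begin{equation}\label{eq:approx}
\|((I+J^\infty)\psi)(s)\|\le\delta\|\psi(s)\|\qquad\text{for all }s.
\end{equation}

Let $\Pi$ be the projection onto positions $-3\Delta,\ldots,\Lambda$, for a large integer $\Lambda\ge T+\Delta$.
The finite matrix $W=\Pi W^\infty\Pi$ satisfies Assumption~\ref{as:block}.
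Put $z^\circ=\Pi\psi$, and let $b$ be the part of $(I+J)z^\circ$ on positions below $-\Delta$.
Choose $h_v(z)=\frac12\|z\|^2-\ip{b_v}{z}$.
Up to additive constants, this corresponds to squared losses and regularizers of the form $\frac12\|\theta_j-\theta_j^0\|^2$, so Assumption~\ref{as:loss} holds.
Equation~\eqref{eq:opt} becomes $(I+J)z^\star=b$.

\emph{The solution decays slowly.}
Consider the vector $(I+J)z^\circ-b$. It vanishes below position $-\Delta$.
On positions $-\Delta,\ldots,\Lambda-2\Delta$, its norm is at most $\delta\|z^\circ\|$ by~\eqref{eq:approx}.
On the remaining positions, its norm tends to zero as $\Lambda\to\infty$.
Since $\|(I+J)^{-1}\|\le1$, we get $\|z^\star-z^\circ\|\le2\delta\|z^\circ\|$ for large $\Lambda$.

Let a subscript $\ge s$ denote restriction to positions at least $s$.
As $\Lambda\to\infty$, the ratio $\|z^\circ_{\ge T+3\Delta}\|/\|z^\circ\|$ tends to $e^{-\rho(T+6\Delta)}$.
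At nonnegative positions we have $z^{\star S}=Wz^{\star F}$, so $\|z^\star_{\ge T+3\Delta}\|^2\le\kappa\|z^{\star F}_{\ge T+\Delta}\|^2$.
Choosing $\delta$ small and then $\Lambda$ large gives $z^\star\neq0$ and
\begin{equation}\label{eq:tail}
\|z^{\star F}_{\ge T+\Delta}\|\ge0.9\,\kappa^{-1/2}e^{-\rho(T+6\Delta)}\|z^\star\|.
\end{equation}

\emph{Algorithms advance slowly.}
Let $E_t$ be the space of sequences supported on positions below $t$, and put $\Kc_v(p,t)=G_{pv}E_t$.
These spaces increase with $t$, and the definition of a frame system gives
\[
E_{t-\Delta}\subseteq\Kc_v(p,t)\subseteq E_{t+\Delta},\qquad\Kc_v(p',t)\subseteq\Kc_v\big(p,t+d(p,p')\big).
\]
For $0\le t\le T$, the first two inclusions show that $b_v\in\Kc_v(p,t)$ and that $\Pi$ preserves $\Kc_v(p,t)$.
From now on we intersect these spaces with the range of $\Pi$.

We claim that every vector of group $v$ stored by $p$ at time $t\le T$ lies in $\Kc_v(p,t)$.
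Linear combinations preserve this property.
Gradient and proximal maps preserve it because they return combinations of their argument and $b_v$.
Messages preserve it by the last inclusion.
Finally, a sub-block $W_{gj}$ of client $c$ maps $\Kc_j(c,t)$ into $\Kc_g(c,t)$, and its transpose maps $\Kc_g(c,t)$ into $\Kc_j(c,t)$, because $Y_c$ does not change positions.
This proves the claim.

The output at time $T$ therefore vanishes on positions at least $T+\Delta$.
Dividing~\eqref{eq:tail} by $\sqrt\lambda$ proves~\eqref{eq:lower}.

\medskip\noindent\emph{Part (c).}
We use the random rotation technique of~\cite{ws}.
Let $n_0$ bound the dimensions of the group spaces above.
Embed these spaces in $\R^{n_1}$ by independent uniformly random isometries $O_v$.
The new instance has sub-blocks $O_gW_{gj}O_j^\top$, linear terms $O_vb_v$ and solution $(O_vz_v^\star)$.

Consider first an idealized run.
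When client $c$ queries a vector $u$ of group $v$ at time $t$, the answer is computed after projecting $O_v^\top u$ onto $\Kc_v(c,t)$.
The inclusions in part (b) show, by induction, that everything machine $p$ has seen by time $t$ is a function of the algorithm's coins and the restrictions of the $O_v$ to the spaces $\Kc_v(p,t)$.
Given this information, $O_v$ restricted to $\Kc_v(p,t)^\perp$ is a uniformly random isometry into $(O_v\Kc_v(p,t))^\perp$.
Hence, for any vector $u$ formed by $p$ at time $t$, the component of $O_v^\top u$ orthogonal to $\Kc_v(p,t)$ has conditional mean square at most $n_0\|u\|^2/(n_1-n_0)$.

The space $\Kc_v(p,t)$ depends on $t$ only through $\lceil t\rceil$.
Fix $\epsilon>0$.
Apply Markov's inequality and a union bound over machines, unit time intervals, queries and output blocks.
For $n_1$ large, with probability at least $9/10$, all these components have norm at most $\epsilon\|u\|$.

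Take $\epsilon\le\eta/\max_c\sigma_c$.
Let the actual oracle return the idealized answer whenever it is admissible, and the exact answer otherwise.
On the event above, the actual and idealized runs coincide.
The error $\mathcal E=\sqrt\lambda\,\|\hat\theta-\theta^\star\|$ then satisfies
\[
\mathcal E\ge\|z^{\star F}_{\ge T+\Delta}\|-\epsilon\sqrt\lambda\,\|\hat\theta\|\ge\|z^{\star F}_{\ge T+\Delta}\|-\epsilon\big(\|z^\star\|+\mathcal E\big).
\]
For small $\epsilon$, this and~\eqref{eq:tail} imply~\eqref{eq:lower}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tree}}

For invertible matrices $Z_p$, the block matrix $[\sqrt{m_pm_{p'}}\,Z_p^{-1}Z_{p'}]$ is a block column times a block row. Its norm is therefore
\begin{equation}\label{eq:AB}
\|\Sigma_-^{1/2}\Sigma_+^{1/2}\|,\qquad\text{where }\Sigma_\pm=\sum_pm_p(Z_pZ_p^\top)^{\pm1}.
\end{equation}
Let $x$ minimize $\sum_pm_p\cosh(2\rho d(p,x))$. Write $\Sigma$ for the minimum and $r_p=d(p,x)$.

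\emph{Upper bound on $\Cc_\rho$.}
Take any frame system, and let $x$ lie a fraction $t\in[0,1]$ of the way along a link from $p_1$ to $p_2$.
Write $\Gh_{p_1p_2}=PO$ with $P$ positive definite and $O$ orthogonal, and put $\Gh_x=\Gh_{p_1}P^t$.
By~\eqref{eq:Gbound}, the matrices $Z_p=\Gh_x^{-1}\Gh_p$ satisfy $\|Z_p^{\pm1}\|\le e^{\rho r_p}$ for $p=p_1,p_2$.
The same bound follows for every $p$, since the path from $x$ to $p$ passes through $p_1$ or $p_2$.
Hence $\|\Sigma_-+\Sigma_+\|\le2\Sigma$.

The Gram matrix of the block row $[\Sigma_-^{1/2},\Sigma_+^{1/2}]$ thus has spectrum in $[0,2\Sigma]$.
Subtracting $\Sigma I$ shows that its off-diagonal block has norm at most $\Sigma$.
By~\eqref{eq:AB} and Lemma~\ref{lem:dual}, $\Cc_\rho(m)\le\Sigma$.

\emph{Lower bound on $\Cc_\rho$.}
Call the components of $\mathcal T\setminus\{x\}$ branches.
Give each branch the weight $\sum m_p\sinh(2\rho r_p)$, summed over its machines.
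Since $x$ is a minimizer, no branch outweighs all the others together.
These weights are thus the side lengths of a closed, possibly degenerate, planar polygon.
Fix a unit vector $e\in\R^3$.
We can then choose unit vectors $f_p\perp e$, constant on each branch, with
\[
\sum_pm_p\sinh(2\rho r_p)f_p=0.
\]
If $x$ is inside a link, there are two branches of equal weight, and we give them opposite vectors.

The symmetric matrix $\Omega_p=ef_p^\top+f_pe^\top$ has eigenvalues $0,\pm1$.
Set $G_{pp'}(\zeta)=\zeta^{-r_p\Omega_p}\zeta^{r_{p'}\Omega_{p'}}$.
If $x$ is a vertex, all $r_p$ are integers.
The powers in $G_{pp'}$ are then bounded by $|r_p-r_{p'}|$ within a branch, and by $r_p+r_{p'}=d(p,p')$ otherwise.
If $x$ is inside a link, then $\Omega_p=\pm\Omega$ and $G_{pp'}=\zeta^{k\Omega}$ for an integer $k$ with $|k|\le d(p,p')$.
In both cases $G_p=G_{p_0p}$ is a frame system, and $\Gh_{pp'}=Z_p^{-1}Z_{p'}$ with $Z_p=\exp(\rho r_p\Omega_p)$.

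Since $Z_p^{\pm2}e=\cosh(2\rho r_p)e\pm\sinh(2\rho r_p)f_p$, we have $\Sigma_\pm e=\Sigma e$.
By~\eqref{eq:AB} and Lemma~\ref{lem:dual}, $\Cc_\rho(m)\ge\Sigma$.

\emph{The formula for $\Gamma$.}
Substitute $\alpha_c=A_c\tan(\phi_c/2)$ and $\beta_c=A_c\cot(\phi_c/2)$, which range over all positive pairs.
Write $\mathrm{ch}_{cv}=\cosh(\rho d(c,x_v))$ and $\mathrm{sh}_{cv}=\sinh(\rho d(c,x_v))$. Then
\[
m_{cv}\big(\cosh(2\rho d(c,x_v))-\cos\phi_c\big)=
\begin{cases}
\sigma_c\big(\alpha_c\,\mathrm{ch}_{cv}^2+\beta_c\,\mathrm{sh}_{cv}^2\big),&v\in F_c,\\
\sigma_c\big(\mathrm{ch}_{cv}^2/\beta_c+\mathrm{sh}_{cv}^2/\alpha_c\big),&v\in S_c.
\end{cases}
\]
Sum these terms over $c$ and $v$ with weights $\pi_v$.
By the formula for $\Cc_\rho$, the value $\Gamma(\rho)$ is the infimum over anchors and $(\alpha,\beta)$ of the maximum of this sum over $\pi$.

For fixed anchors, the sum is convex in $(\alpha,\beta)$ and linear in $\pi$, which ranges over a compact simplex.
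By the minimax theorem, we may take the infimum over $(\alpha,\beta)$ first.
Using $\inf_{\alpha>0}(\alpha a^2+b^2/\alpha)=2ab$ for $a,b\ge0$, client $c$ contributes
\[
2\sigma_c\sqrt{\pi(F_c)\pi(S_c)}\,\big(\cosh(\rho\delta_c^F)\sinh(\rho\delta_c^S)+\sinh(\rho\delta_c^F)\cosh(\rho\delta_c^S)\big).
\]
This is its term in~\eqref{eq:tree}. The minimum over anchors is attained by continuity and compactness. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Replace the links between hubs by a central relay at distance $\ell_j$ from hub $j$.
This yields a tree with the same distances between clients, and hence the same $\Gamma$.
Place the anchor $x_j^\circ$ of each silo at its hub, and every sample anchor $x_g^\circ$ at the relay.
Then $\delta_c^F+\delta_c^S=\tau_c$, which proves~\eqref{eq:two}.

Maximizing over the silo weights turns the right side of~\eqref{eq:two} into
\[
\max_{\pi'}\Big[\sum_j\Big(\sum_{c\in I_j}\sigma_c\sinh(\rho\tau_c)\sqrt{\pi'(S_c)}\Big)^2\Big]^{1/2},
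\]
where $\pi'$ is a probability vector on the sample groups.
For aligned partitions this is the spectral norm.
In general it is at most the Frobenius norm, by the Cauchy--Schwarz inequality in each silo.
For crossed partitions, a product distribution gives equality in every silo at once.

Finally, let $\pi$ be a balanced maximizer, and take arbitrary anchors.
By Jensen's inequality, $\delta_c^S\ge\sum_{g\in S_c}\pi_gd(c,x_g)/\pi(S_c)$.
On $[0,\infty)$, the function $\sinh$ lies above its tangent at $\rho\tau_c$.
So the objective in~\eqref{eq:tree} exceeds its value at the anchors $x^\circ$ by at least $2\rho$ times
\[
\sum_j\sum_{c\in I_j}w_c\big(d(c,x_j)-d(c,x_j^\circ)\big)
+\sum_g\pi_g\sum_{c\in I_g}\frac{w_c}{\pi(S_c)}\big(d(c,x_g)-d(c,x_g^\circ)\big).
\]
The holders of a group $v$ lie in distinct branches at $x_v^\circ$.
Moving its anchor a distance $r$ brings it at most $r$ closer to one holder and exactly $r$ farther from all the others.
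By balance, each inner sum is nonnegative.
Hence equality holds in~\eqref{eq:two}. \hfill$\square$

\end{document}
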